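# The Effective Number of Parameters of a Convex Combination of Densities; Exact Asymptotics and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider maximum likelihood estimation of a continuous mixture by a mixture of $n$ 'basis' densities. The asymptotic estimation error is governed by an effective number of parameters $m^*$. Zeevi and Meir argued that $m^*$ reduces to the actual number of parameters for large $n$, since the misspecification then vanishes. We show that this depends on the basis density. On the line, Gaussian location mixtures have $m^*=2n-1+o(1)$. Laplace location mixtures have $m^*=\frac25n^4+O(n^3)$ and Takeuchi penalty $n^2+O(n)$, for every smooth positive mixing density on an interval. For Matérn location-scale mixtures in $\mathbb R^d$, we show that $m^*$ is at least of order $n^{4/d}$ when $d\le3$, and of order $n\log n$ when $d=4$.

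## 1 Introduction

A finite mixture fitted to a continuous mixture is misspecified for every number $n$ of components. Zeevi and Meir [25] used White's theory [24] to express its estimation error, for $N$ observations, through $m^*/N$. Here $m^*=\mathrm{Tr}(C^*I)$, where $C^*$ is the sandwich covariance and $I$ is the Fisher information of the best approximant. In their Remarks 4.2 and 4.4 they reasoned that $C^*$ approaches $I^{-1}$ as the approximation improves, so that $m^*$ may be replaced by the parameter count. Their rule for choosing $n$ rests on this replacement. Similar reasoning is commonly used to replace Takeuchi's penalty [20, 16] by Akaike's [5].

There is a competing effect. As $n$ grows the components crowd together, and the information matrix degenerates while the misspecification disappears. The purpose of this paper is to find out which effect prevails.

Later work on mixtures has sharpened the bounds on the total error [12, 18] and on the approximation error [7, 14], without evaluating $m^*$. Thomas *et al.* [21] bound the differences between the three information matrices by a $\chi^2$ divergence. Their bounds are absolute, and do not control the inverses. In regression, it is known that nonconvex models can have more degrees of freedom than parameters [8, 9]. We know of no earlier determination of the growth of $m^*$, or of Takeuchi's penalty, along a mixture sieve that converges to the target.

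We borrow several ideas. The cell-by-cell treatment of Laplace mixtures, and their eventual uniqueness, parallel results on free-knot splines [3, 4]. Counting zeros of the mixture gradient function is classical [13], and Hessians at best approximants of high degree have been studied for rational functions [2]. The slowly varying displacements in our multivariate proof are inspired by Mermin's argument for crystals [15]. Approximate symmetries have also been used to explain small Hessian eigenvalues in neural networks [11].

Section 2 formulates the problem and section 3 gives two lemmas. The theorems are stated in section 4, applied to a learning algorithm in section 5, and discussed in section 6. Proofs and quoted results are in the appendices.

## 2 Definitions, Notation and Statement of the Problem

Let $\Omega=[-a,a]^d$ and $\phi_\sigma(x)=\sigma^{-d}\phi(x/\sigma)$. Normalizing the smallest scale to one, we consider the convex combinations

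$$f_\theta=\sum_{j=1}^n\alpha_j\phi_{\sigma_j}(\cdot-\mu_j),\qquad \mu_j\in\Omega,\quad 1\le\sigma_j\le\bar\sigma<\infty .$$

The case $\bar\sigma=1$ is the *location model*. We study three basis densities:

- **Gaussian:** the standard normal density on $\mathbb R$.
- **Laplace:** $\phi(x)=\frac12e^{-|x|}$ on $\mathbb R$.
- **Matérn:** $\hat\phi(\xi)=(1+|\xi|^2)^{-s/2}$ on $\mathbb R^d$, with real $s>d+2$, so that $\phi\in C^2$.

Write $K$ for convolution with $\phi$. The target is $f=KG$, where $G$ has a bounded probability density $g$ on $\Omega$ which is $C^\infty$ and positive on some nonempty open set. Thus the approximation error tends to zero, which is the most favorable case for the argument in [25].

Let $\theta^*$ be any global minimizer of $\mathrm{KL}(f\|f_\theta)$, and put $f_n=f_{\theta^*}$. At $\theta^*$ define

$$H=\nabla^2\mathrm{KL}(f\|f_\theta),\qquad B=\int \nabla f_\theta\nabla f_\theta^T\,\frac{f}{f_n^2},\qquad I=\int\frac{\nabla f_\theta\nabla f_\theta^T}{f_n}.$$

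In [25] the minimizer is assumed to be interior. We allow a location coordinate or scale to lie at an endpoint of its range, in which case it is held fixed in these derivatives.

**Definition 1** *If $H$ is nonsingular, the effective number of parameters and the Takeuchi penalty are*

$$m^*=\mathrm{Tr}(H^{-1}BH^{-1}I),\qquad t^*=\mathrm{Tr}(H^{-1}B).$$

*The eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $H^{-1}B$ are the inflation factors.*

Suppose that $\theta^*$ is also interior and unique up to labels, and let $\hat f_{n,N}$ be the maximum likelihood estimator. Its parameter is asymptotically normal with covariance $H^{-1}BH^{-1}/N$. This follows from [23, Theorem 5.23], whose Lipschitz hypothesis covers the Laplace density. With $d_{\rm H}^2(p,q)=\int(\sqrt p-\sqrt q)^2$, the variables

$$4N\,d_{\rm H}^2(f_n,\hat f_{n,N}),\qquad 2N\left[\mathrm{KL}(f\|\hat f_{n,N})-\mathrm{KL}(f\|f_n)\right]\tag{1}$$

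therefore have limit laws with means $m^*$ and $t^*$. In a correctly specified regular model every $\gamma_k$ equals one. Our problem is to determine these quantities as $n\to\infty$.

Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $\phi,g,a,\bar\sigma$. We take $n$ large throughout.

## 3 Preliminaries

**Lemma 3.1** *The mixture $f_n$ has $n$ distinct components, all of positive weight.*

**Proof:** Otherwise one could add a component $\phi(\cdot-\mu)$ of small weight. Optimality would give $\int\phi(\cdot-\mu)f/f_n\le1$ for all $\mu\in\Omega$. Integration against $G$ gives $\int f^2/f_n\le1$, so $f=f_n$. This is impossible, since $\hat f/\hat\phi$ tends to zero at infinity and $\hat f_n/\hat\phi$ does not. $\square$

It is convenient to drop the constraint $\sum\alpha_j=1$. Put

$$\psi(y)=y-\log(1+y),\qquad L(\theta)=\int f\,\psi(f_\theta/f-1),\qquad \rho=f_n-f,\qquad y=\rho/f .$$

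A *tangent function* is a directional derivative $h$ of $f_\theta$ at $\theta^*$. We regard the matrices as quadratic forms, so that $B(h)=\int h^2f/f_n^2$ and $I(h)=\int h^2/f_n$.

**Lemma 3.2** *Replacing KL by $L$ and freeing the total mass adds one inflation factor equal to $1$, and adds $1$ to both $m^*$ and $t^*$. If $h_1,h_2$ are the first two derivatives of $f_\theta$ along a line through $\theta^*$, then in that direction*

$$H=\int\psi''(y)\frac{h_1^2}{f}+\int\psi'(y)h_2=B(h_1)+\int\psi'(y)h_2.\tag{2}$$

*Any tangent function may be added to $h_2$ in (2).*

**Proof:** For a normalized mixture multiplied by $t$, we have $L=\mathrm{KL}+t-1-\log t$. The scores of the normalized model have mean zero under both $f$ and $f_n$. Hence each of $H,B,I$ acquires a diagonal block equal to $1$. Formula (2) is the chain rule, and stationarity says that $\int\psi'(y)h=0$ for tangent $h$. $\square$

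All proofs use this enlarged model.

## 4 Main Results

We begin with a case that can be solved exactly.

**Theorem 4.1 (Laplace mixtures)** *Consider the Laplace location model, with $g$ positive and $C^\infty$ on $[-a,a]$. For large $n$, the minimizer is interior and unique up to labels, $H$ is positive definite, and*

$$m^*=\tfrac25n^4+O(n^3),\qquad t^*=n^2+O(n).$$

*All inflation factors are at least $1$, and $\gamma_k/n^2\to6/(\pi k)^2$ for each fixed $k$.*

The phenomenon persists for smoother basis densities, free scales and higher dimensions.

**Theorem 4.2 (Matérn mixtures)** *Consider the Matérn model, with any $d\ge1$ and $\bar\sigma\ge1$. At every global minimizer, either $H$ is singular, so that the sandwich covariance does not exist, or*

$$\gamma_k\ge c\,(n/k)^{2/d}\qquad(1\le k\le cn).\tag{3}$$

*In the latter case,*

$$m^*\gtrsim\begin{cases}n^{4/d},&d=1,2,3,\\ n\log n,&d=4,\end{cases}\qquad\qquad t^*\gtrsim\begin{cases}n^2,&d=1,\\ n\log n,&d=2.\end{cases}$$

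For Gaussian densities, by contrast, the parameter count is correct up to a vanishing additive error.

**Theorem 4.3 (Gaussian mixtures)** *Consider the Gaussian location model on the line. For large $n$, every global minimizer is interior, $H$ is positive definite, and all inflation factors are at least $1$. Moreover,*

$$m^*=2n-1+o(1),\qquad t^*=2n-1+o(1).$$

**Proofs:** See Appendix A.

**Remark 4.1** The mechanism behind (3) is as follows. Displace the components by a slowly varying field, and adjust their weights so that the coarse shape of the mixture is preserved. The residual $\rho$, which oscillates on the scale $n^{-1/d}$, is then essentially transported. Its size hardly changes, so $H$ is small. The fitted density does change, in proportion to $\nabla\rho$, so $B$ is much larger.

**Remark 4.2** Zeevi and Meir mention $O(n^4d^4)$ as a crude alternative to the parameter count. In Theorem 4.1, $n^4$ is the true order. Furthermore, (3) shows in every dimension that a positive fraction of the inflation factors exceed any prescribed constant.

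**Remark 4.3** The second variable in (1) converges in law to $\sum\gamma_kZ_k^2$, with $Z_k$ independent standard normals. In Theorem 4.1 the numbers $\gamma_k/n^2$ converge termwise and in sum, hence in $\ell^1$. After division by $n^2$, the limit law therefore tends to that of $6\sum Z_k^2/(\pi k)^2$. This is six times the Cramér–von Mises limit, whatever the target.

**Remark 4.4** Like the expansion in [25], these results describe $N\to\infty$ at fixed $n$. They show that the estimation term cannot in general be replaced by $O(nd/N)$. They do not contradict bounds on the total error which allow a constant multiple of the approximation error.

## 5 Learning Algorithm

The inflation factors also govern computation. Consider Fisher scoring, or natural gradient descent, on the population likelihood:

$$\theta\leftarrow\theta-I(\theta)^{-1}\nabla\mathrm{KL}(f\|f_\theta).$$

Its local contraction factor is the spectral radius of $\mathrm{Id}-I^{-1}H$, which is zero in a correctly specified model.

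**Corollary 5.1** *The contraction factor tends to zero in the setting of Theorem 4.3. It equals $1-(\pi^2/6+o(1))n^{-2}$ in the setting of Theorem 4.1.*

**Proof:** In both cases Appendix A shows that $I=(1+o(1))B$ as quadratic forms. The eigenvalues of $I^{-1}H$ are thus $(1+o(1))/\gamma_k$, uniformly in $k$. Now apply the theorems. $\square$

## 6 Discussion

A vanishing approximation error does not make a mixture behave like a correctly specified model. The same mixing density and the same $2n-1$ parameters give an effective dimension of about $2n$ for one basis density, and about $\frac25n^4$ for another.

We have not proved upper bounds matching Theorem 4.2. In particular, we do not know whether $m^*=O(n)$ is typical for $d\ge5$. Gaussian mixtures with free scales, or in several dimensions, also remain open.

## A Proof of Main Theorems

### Proof of Theorem 4.1

*Step 1: a relaxed problem.* Since $\phi-\phi''=\delta_0$, we have $f-f''=g$. Knots $\mu_1\le\dots\le\mu_n$ in $\Omega$ cut the line into cells $C_0,\dots,C_n$. On $C_j$ a mixture belongs to the space $V_j$, where $V_0=\mathrm{span}(e^x)$, $V_n=\mathrm{span}(e^{-x})$, and otherwise $V_j=\mathrm{span}(e^x,e^{-x})$. We drop continuity at the knots and define, for $p_j\in V_j$ positive on $C_j$,

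$$\mathcal L(p,\mu)=\sum_j\int_{C_j}f\,\psi(p_j/f-1),\qquad \Phi(\mu)=\inf_p\mathcal L(p,\mu).$$

Each summand is strictly convex in $p_j$. We call its infimum the cost of the cell.

Consider a short inner cell $[t,t+l]$, and write $x=t+lu$. The element $p^0\in V_j$ matching $f,f'$ at $t$ satisfies $(p^0-f)(x)=\int_t^x\sinh(x-x')g(x')dx'$. Write

$$p_j=p^0+l^2\left(c_0\cosh(lu)+c_1l^{-1}\sinh(lu)\right).$$

The summand is $l^5$ times a smooth function of $(c_0,c_1,t,l)$, whose value at $l=0$ is

$$\frac1{2f(t)}\int_0^1\left(c_0+c_1u+\tfrac12g(t)u^2\right)^2du .$$

By the implicit function theorem the minimizer is smooth in $(t,l)$, and

$$p_j-f=\tfrac12g(t)l^2\left(u^2-u+\tfrac16+O(l)\right)\quad\text{in }C^1[0,1].\tag{4}$$

The cost is $w(t)l^5$ plus $l^6$ times a smooth function, where $w=g^2/(1440f)$.

On $C_0=(-\infty,-a+l)$, the optimal multiple of $e^x$ has the same integral as $f$. It therefore equals $(1+O(l^3))f$ to the left of $-a$. With $x=-a+lu$,

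$$p_0-f=\tfrac12g(-a)l^2\left(u^2+O(l)\right)\quad\text{in }C^1[0,1].\tag{5}$$

The cost is $36w(-a)l^5$ plus $l^6$ times a smooth function. The cell $C_n$ is symmetric.

Put $z_j=\int_{-a}^{\mu_j}w^{1/5}$, $z_0=0$, $z_{n+1}=\int_\Omega w^{1/5}$ and $\Delta_j=z_{j+1}-z_j$. When all $\Delta_j$ are small,

$$\Phi=\sum_{j=0}^n\left(\kappa_j\Delta_j^5+\Delta_j^6\,q_j(z_j,\Delta_j)\right).\tag{6}$$

Here $\kappa_0=\kappa_n=36$, the other $\kappa_j$ equal $1$, and each $q_j$ is one of three fixed smooth functions.

*Step 2: the minimizer.* Equal gaps give $\Phi=O(n^{-4})$. A cell costs at least as much as any subinterval, so configurations this good have $\max\Delta_j\to0$. Hence a minimizer exists and (6) applies to it. No gap vanishes there, since enlarging a zero gap at the expense of a positive neighbor decreases (6).

Let $\pi_j=5\kappa_j\Delta_j^4(1+O(\Delta_j))$ be the derivative of the $j$th summand with respect to $\Delta_j$. Stationarity in $z_j$ gives $\pi_{j-1}=\pi_j(1+O(\Delta_j^2))$. Multiplying these relations shows that all $\pi_j$ agree within a factor $1+O(\max\Delta_j)$. Consequently

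$$\kappa_j^{1/4}\Delta_j=\Delta\,(1+O(1/n)),\qquad\Delta=z_{n+1}/n.\tag{7}$$

On the convex set where every $\kappa_j^{1/4}\Delta_j$ lies in $[\Delta/2,2\Delta]$, the Hessian of (6) in a direction $(x_j)$, with $x_0=x_{n+1}=0$, is

$$(1+O(1/n))\;20\sum_j\kappa_j\Delta_j^3(x_{j+1}-x_j)^2.\tag{8}$$

Indeed, the $j$th remainder contributes $O(\Delta^4(x_{j+1}-x_j)^2+\Delta^6x_j^2)$, and $\sum x_j^2\lesssim n^2\sum(x_{j+1}-x_j)^2$. Thus the minimizer is unique.

Stationarity of $\mathcal L$ in $\mu_j$ says that $\psi(p/f-1)$ has equal limits on the two sides of $\mu_j$. Both arguments are positive by (4) and (5), so $p$ is continuous. The same formulas show that $\alpha_j=p'(\mu_j-)-p'(\mu_j+)>0$. Hence $p=\sum\alpha_j\phi(\cdot-\mu_j)$, and optimality under scaling gives $\int p=1$. The relaxed minimizer is therefore the unique optimal mixture $f_n$.

It follows that $f/f_n=1+O(n^{-2})$ uniformly, so $I=(1+O(n^{-2}))B$. Put $u_j=\psi'(y(\mu_j))$ and $l=\Delta w(\mu_j)^{-1/5}$. Up to factors $1+O(1/n)$, formulas (4), (5) and (7) give

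$$u_j=\frac{gl^2}{12f},\qquad\alpha_j=\omega_jgl,\qquad\alpha_ju_j=120\,\omega_j\Delta^3w^{2/5}.\tag{9}$$

The functions are evaluated at $\mu_j$, and $\omega_j=1$ except that $\omega_1=\omega_n=\frac12+6^{-1/2}$.

*Step 3: the spectrum.* A tangent function with knot velocities $v_j$ has jumps $[h]_j=\alpha_jv_j$. The $2n$ parameter derivatives are linearly independent, so the tangent functions fill $\bigoplus V_j$. For independent variations $(h,v)$, direct differentiation gives the Hessian of $\mathcal L$ as

$$B(h)-2\sum u_jv_j[h]_j+\sum\alpha_ju_jv_j^2=B(h)-2\,\tilde v\cdot Th+|\tilde v|^2,$$

where $\tilde v_j=(\alpha_ju_j)^{1/2}v_j$ and $(Th)_j=(u_j/\alpha_j)^{1/2}[h]_j$.

We are at a critical point of $\mathcal L$, so substituting $\tilde v=Th$ gives $H=B-T^*T$. Minimizing over $h$ instead gives $\nabla^2\Phi=\mathrm{Id}-TB^{-1}T^*$ in the coordinates $\tilde v$. The spectrum of $B^{-1}H$ therefore consists of $n$ ones and the spectrum of this last matrix. In particular it lies in $(0,1]$.

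Use (7)–(9) with $x_j=w(\mu_j)^{1/5}v_j$. Up to factors $1+O(1/n)$, the remaining $n$ inflation factors are the eigenvalues of

$$6\sum\omega_jx_j^2\quad\text{relative to}\quad\sum\kappa_j^{1/4}(x_{j+1}-x_j)^2 .$$

The inverse matrix of the second form is $\Gamma_{ij}=r_i(r-r_j)/r$ for $i\le j$, where $r_i=i-1+6^{-1/2}$ and $r=n-1+2\cdot6^{-1/2}$. Thus

$$\Gamma_{ij}=n\beta(i/n,j/n)+O(1),\qquad\beta(u,v)=\min(u,v)-uv .$$

The kernel $\beta$ on $[0,1]$ has eigenvalues $(\pi k)^{-2}$, trace $1/6$ and squared Hilbert–Schmidt norm $1/90$. Riemann sums give

$$6\sum_i\omega_i\Gamma_{ii}=n^2+O(n),\qquad36\sum_{i,j}\omega_i\omega_j\Gamma_{ij}^2=\tfrac25n^4+O(n^3).$$

These evaluate $\sum\gamma_k$ and $\sum\gamma_k^2$ to the stated accuracy. Since $I=(1+O(n^{-2}))B$, they also evaluate $t^*$ and $m^*$. Finally, the step kernels $\sqrt{\omega_i\omega_j}\,\Gamma_{ij}/n$ converge to $\beta$ in $L^2$, which gives the limits of the individual eigenvalues. $\square$

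### Proof of Theorem 4.2

Write $\|\cdot\|_t$ for the $L^2$ Sobolev norm of order $t$, and put $\varepsilon=n^{-s/d}$. We use Facts B.1–B.3. We have $f\asymp\phi$ and $f\lesssim f_n\lesssim1$, and hence

$$B\lesssim I,\qquad\psi''(y)\lesssim1,\qquad\psi'(y)^2\lesssim\psi(y),\qquad\rho^2\lesssim f\psi(y).\tag{10}$$

In particular $m^*\gtrsim\sum\gamma_k^2$, so it suffices to prove (3).

If a distribution $\omega$ is supported in $\Omega$, pairing it with a cutoff of $\phi(x-\cdot)$ gives

$$|K\omega(x)|\lesssim\phi(x)\|\omega\|_{-s}=\phi(x)\|K\omega\|_0\qquad\text{when }\mathrm{dist}(x,\Omega)\ge2.\tag{11}$$

*Step 1: the residual and the scales.* Partition $\Omega$ into cubes of side $b\asymp n^{-1/d}$. On each cube, Carathéodory's theorem replaces $G$ by a positive measure with boundedly many atoms and the same moments of degree less than $s$. For a suitable $b$ this gives a probability measure $G'$ with at most $n$ atoms.

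Fact B.2 and Cauchy–Schwarz give $\|G'-G\|_{-s}\lesssim b^s$. Bounding KL by $\chi^2$ and using (10) and (11), we obtain

$$\int f\psi(y)\lesssim\varepsilon^2,\qquad\|\rho\|_0\lesssim\varepsilon.\tag{12}$$

Next, the identity

$$\hat\phi_\sigma(\xi)/\hat\phi(\xi)=\exp\left\{s\int_1^\sigma\left(\frac1{1+t^2|\xi|^2}-1\right)\frac{dt}t\right\}$$

shows that $\phi_\sigma=K\pi_\sigma$ for a compound Poisson law $\pi_\sigma$ with an everywhere positive jump density. Fix a nonzero smooth bump $T\ge0$ supported outside $\Omega$. The one-jump term gives $\int T(\mu+\cdot)d\pi_\sigma\gtrsim\sigma-1$ for $\mu\in\Omega$. Therefore

$$\sum\alpha_j(\sigma_j-1)\lesssim\langle K^{-1}\rho,T\rangle\lesssim\varepsilon.\tag{13}$$

Put $G_n=\sum_{\sigma_j\le3/2}\alpha_j\delta_{\mu_j}$ and $\nu=G_n-G$. By (13) and Fact B.1,

$$\rho=K\nu+R,\qquad\|R\|_{C^2}\lesssim\varepsilon .$$

*Step 2: good cubes.* Fix a closed cube $U$ inside the open set where $g$ is smooth and positive. Given $k$, put

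$$\ell=c_0k^{-1/d},\qquad M=n\ell^d,\qquad\delta=\ell^{-s}\varepsilon=M^{-s/d},$$

with $c_0$ small and fixed. Restricting to $k\le cn$ makes $M$ exceed any required constant.

We now substitute $x=\ell z$, and take all integrals and norms in $z$. Then $G$ has density $g(\ell z)$, and $G_n$ has masses $\ell^{-d}\alpha_j$ at $z_j=\mu_j/\ell$. Also $K=\ell^sK_\ell$, where $K_\ell=(\ell^2-\Delta)^{-s/2}$. The forms $H$ and $B$ are multiplied by the same factor.

Consider the centers $z_Q\in8\mathbb Z^d$ for which $Q_3\subset\ell^{-1}U$, where $Q_t=z_Q+[-t,t]^d$. There are between $8k$ and $Ck$ of them. The weights

$$W_Q(z)=(1+|z-z_Q|)^{-d-1}+\ell^{d+1}$$

have a bounded sum. By (12), (13) and Markov's inequality, we may choose $2k$ cubes satisfying

$$\#\{j:z_j\in Q_1\}\lesssim M,\qquad\int f\psi(y)W_Q\lesssim\varepsilon^2,\qquad\sum_{z_j\in Q_1}\alpha_j(\sigma_j-1)\lesssim\ell^d\varepsilon.\tag{14}$$

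In Steps 3–6 we fix one such cube, take its center as the origin, and write $W=W_Q$.

*Step 3: localization.* Fix $\kappa\in C_c^\infty$, nonnegative and equal to $1$ near zero. Let $J$ have symbol $(\ell^2+|\xi|^2+\kappa(\xi))^{-s/2}$. Then $J^{\pm1}$ have order $\mp s$, uniformly in $\ell\le1$.

Take $\zeta\in C_c^\infty(Q_3)$ equal to $1$ on $Q_2$, and put $w=\zeta K\nu$. By (10) and (14), $\int(K\nu)^2(1+|z|)^{-d-1}\lesssim\varepsilon^2$. Hence $\|w\|_0\lesssim\varepsilon$. Write

$$\ell^s\nu=J^{-1}w+q,\qquad q=J^{-1}\big((1-\zeta)K\nu\big)+(K_\ell^{-1}-J^{-1})K\nu.\tag{15}$$

The kernel of $J^{-1}$ is smooth and rapidly decreasing away from zero. The symbol of $K_\ell^{-1}-J^{-1}$ has compact support and $d+1$ uniformly bounded derivatives. Its kernel, and each derivative of that kernel, is thus $O((1+|z|)^{-d-1})$. By Cauchy–Schwarz, $q$ is smooth near $Q_1$, with each derivative $O(\varepsilon)$. In particular,

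$$\|b\nu\|_{-s}\lesssim\delta\quad\text{for }b\text{ in a bounded subset of }C_c^\infty(Q_1).\tag{16}$$

*Step 4: a trial direction.* Take $0\le\chi\in C_c^\infty(Q_1)$ equal to $1$ on $Q_{1/2}$. For a coordinate $i$, to be chosen in Step 6, define

$$X=-\chi\partial_i,\qquad P\omega=gX(\omega/g).$$

Since $PG=0$, we have $P^mG_n=P^m\nu$ for $m=1,2$.

Let $r=\lceil s\rceil+1$. Choose $b_m$, equal to $\chi$ times a polynomial of degree at most $r$, so that

$$\omega_m=P^mG_n+b_mG_n$$

annihilates all polynomials of degree at most $r$. To see that this is possible, note that by (16) the Gram matrix of the monomials under $\chi G_n$ is within $O(\delta)$ of their Gram matrix under $\chi G$. It is therefore uniformly invertible. The moments of $P^m\nu$ are $O(\delta)$, so $b_m$ has coefficients $O(\delta)$ and $b_mG_n$ has total variation $O(\delta)$. Since $s-2>d/2$,

$$\|b_mG_n\|_{2-s}\lesssim\delta,\qquad\|\omega_m\|_{-s-2}\lesssim\delta.\tag{17}$$

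We can write $\langle\omega_m,T\rangle=\int\mathcal D_mT\,dG_n$. Here $\mathcal D_m$ is a differential operator in $\partial_i$ with leading term $\chi^m\partial_i^m$, whose coefficients are bounded and supported in $Q_1$. Define

$$h_m(z)=\sum_{\sigma_j\le3/2}\alpha_j\,\mathcal D_m\big[z'\mapsto\phi_{\sigma_j}(\ell(z-z'))\big](z_j).$$

Then $h_1$ is a tangent function which varies only weights and interior locations. The function $h_2$ differs from the corresponding second derivative by a tangent function. Thus (2) applies.

By Fact B.1 and (14), $h_m=K\omega_m+R_m$, where

$$|R_m|+|\nabla R_1|\lesssim\ell^d\varepsilon\,e^{-3\ell|z|/5},\qquad\int R_m^2/f\lesssim\ell^d\varepsilon^2.\tag{18}$$

*Step 5: in this direction $H\lesssim\varepsilon^2$.* First let $z\notin Q_2$. In $K\omega_m(z)=\langle\omega_m,\ell^d\phi(\ell(z-\cdot))\rangle$, subtract the Taylor polynomial of degree $r$. By (17) and Fact B.1,

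$$|K\omega_m(z)|\lesssim\delta\ell^{d+r+1}\left(1+(\ell|z|)^{s-d-r-1}\right)f(z)\lesssim\varepsilon W(z)f(z).$$

We have $\int Wf\lesssim1$ and $\int f\psi(y)\lesssim\ell^{-d}\varepsilon^2$. By (10), (14) and (18), the contribution to (2) from outside $Q_2$ is at most a constant times

$$\varepsilon^2+\varepsilon\Big(\int f\psi(y)W\Big)^{1/2}+\Big(\int f\psi(y)\Big)^{1/2}\Big(\int R_2^2/f\Big)^{1/2}\lesssim\varepsilon^2 .$$

Now consider $Q_2$. The vanishing moments give $|\hat\omega_m(\xi)|\lesssim\delta|\xi|^{r+1}$ on the support of $\kappa$. Hence $\|(K_\ell-J)\omega_m\|_2\lesssim\delta$. Together with (15) and (17), this yields

$$K\omega_m=(JPJ^{-1})^mw+e_m,\qquad\|e_m\|_2\lesssim\varepsilon .$$

By Fact B.3, $JPJ^{-1}=X+E$, where $E$ and $[E,X]$ have order zero uniformly. Also,

$$(X+E)^2=X^2+2XE+[E,X]+E^2 .$$

Since $w=\rho-R$ on $Q_2$, we obtain there

$$h_1=X\rho+p_0,\qquad h_2=X^2\rho+2Xp_0+p_1 .$$

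Here $p_0=Ew+e_1-XR+R_1$. Its last three terms are $O(\varepsilon)$ in the Sobolev norm of order one on $Q_2$. Consequently both $p_0$ and $p_1$ are $O(\varepsilon)$ in $L^2(Q_2)$.

Substitute $\rho=fy$, and put $p=p_0+yXf$ and $\tilde p=p_1-yX^2f$. Both are again $O(\varepsilon)$ in $L^2(Q_2)$, and

$$h_1=fXy+p,\qquad h_2=fX^2y+2Xp+\tilde p .$$

The integrand in (2) is now exactly

$$fX^2[\psi(y)]+2X[\psi'(y)p]+\psi''(y)p^2/f+\psi'(y)\tilde p .$$

Integrate the first two terms by parts. There are no boundary terms, because $\chi$ is supported in $Q_1$. By (10) and (14), the integral over $Q_2$ is $O(\varepsilon^2)$.

*Step 6: choice of the coordinate.* Take $\eta\in C_c^\infty(Q_{1/2})$ equal to $1$ on $Q_{1/4}$, and put $u=\eta\nu/g$. We use the standard bump argument for quadrature lower bounds.

By (14), $Q_{1/4}$ can be divided into $O(M)$ equal cubes, at least half of which have no atom in their interior. Let $T$ be a sum of rescaled bumps of height one, one in each empty cube. Then $|\langle u,T\rangle|=\int T\gtrsim1$ and $\|T\|_{s-1}\lesssim M^{(s-1)/d}$. Hence $\|u\|_{1-s}\gtrsim M^{1/d}\delta$.

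Write $P_i$ for the operator $P$ in coordinate $i$. We have $\partial_iu=-(\eta/g)P_i\nu+(\partial_i\eta)\nu/g$, so (16) gives

$$\|u\|_{1-s}\lesssim\delta+\sum_i\|P_i\nu\|_{-s}.$$

For large $M$, (17) therefore allows us to choose $i$ with

$$\|\omega_1\|_{-s}\gtrsim M^{1/d}\delta.\tag{19}$$

*Step 7: combining the cubes.* For a vector $\mathbf c=(c_Q)\in\mathbb R^{2k}$, put $\omega=\sum c_Q\omega_{1,Q}$ and $h=\sum c_Qh_{1,Q}$.

By (11), at least half of $\int(K\omega)^2$ comes from a ball which is fixed in the original coordinates. On that ball $f/f_n^2\gtrsim1$. Using Fact B.2 and (19), we get

$$B(K\omega)\gtrsim\|K\omega\|_0^2\ge\ell^{2s}\|\omega\|_{-s}^2\gtrsim M^{2/d}\varepsilon^2|\mathbf c|^2 .$$

By (18), $B(h-K\omega)\lesssim\ell^d\varepsilon^2(\sum|c_Q|)^2\lesssim\varepsilon^2|\mathbf c|^2$. Thus $B(h)\gtrsim M^{2/d}\varepsilon^2|\mathbf c|^2$ for large $M$.

The matrix of $H$ in these $2k$ directions is positive semidefinite, and its diagonal entries are $O(\varepsilon^2)$. At least $k$ of its eigenvalues are therefore $O(\varepsilon^2)$. Hence $B\gtrsim M^{2/d}H$ on a subspace of dimension $k$. Since $M\asymp n/k$, the min-max principle proves (3). The extra eigenvalue $1$ from Lemma 3.2 plays no role, as $M$ is large. $\square$

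### Proof of Theorem 4.3

Put $G_n=\sum\alpha_j\delta_{\mu_j}$ and $\|h\|^2=\int h^2/f$. Both $f/\phi$ and $f_n/\phi$ lie between $ce^{-a|x|}$ and $e^{a|x|}$.

*Step 1: comparison of norms.* We claim that, uniformly for $h$ tangent or $h=\rho$,

$$B(h)=(1+o(1/n))\|h\|^2,\qquad I(h)=(1+o(1/n))\|h\|^2.\tag{20}$$

We start with the usual moment-matching bound (see [14]). Let $G'$ be the $n$-point Gauss quadrature of $G$, and let $b$ be their common mean. Jensen's inequality gives $KG'\gtrsim\phi(\cdot-b)$. Expansion in Hermite polynomials then gives

$$\mathrm{KL}(f\|f_n)\le\int\frac{(f-KG')^2}{KG'}\lesssim\sum_{k\ge2n}\frac{(2a)^{2k}}{k!}.$$

By Pinsker's inequality, $\int|\rho|\le C^nn^{-n}$.

The function $\rho/\phi=\int e^{x\mu-\mu^2/2}d(G_n-G)$ differs from its Taylor polynomial of degree $n-1$ by at most $2(a|x|)^ne^{a|x|}/n!$. That polynomial has $L^1[-1,1]$ norm at most $C^nn^{-n}$. By Chebyshev's growth bound, it is at most $C^nn^{-n}(1+|x|)^n$ in absolute value everywhere. Hence

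$$|f_n/f-1|\le C^nn^{-n/4}\qquad(|x|\le n^{3/4}).\tag{21}$$

For the tails we use the bound

$$|h(x)|\le n^{Cn}(1+|x|)^{2n}e^{C|x|}\phi(x)\|h\|.\tag{22}$$

For tangent $h$, this follows from Fact B.4, because $|h/\phi|\lesssim\|h\|$ on half of $[0,1]$.

For $h=\rho$, it suffices to show that $\|\rho\|\ge n^{-Cn}$. Let $\Pi(\mu)=\prod_j(\mu-\mu_j)^2$. This is the square of a monic polynomial, and $g$ is bounded below on an interval. Hence $\int\Pi\,d(G-G_n)=\int\Pi\,dG\ge c^n$. On the other hand, $\Pi=KT$ for $T(x)=\mathrm E\,\Pi(x+iZ)$ with $Z$ standard normal, and $\|T\|_{L^2(f)}\le(Cn)^n$. Thus $c^n\le|\int T\rho|\le(Cn)^n\|\rho\|$, as required.

By (22), the region $|x|>n^{3/4}$ contributes at most $e^{-cn^{3/2}}\|h\|^2$ to each integral in (20). Together with (21), this proves the claim.

*Step 2: zeros of the gradient function.* Put

$$T_0=f/f_n-1,\qquad D=KT_0,\qquad e^2=\int D\,dG=\int\rho^2/f_n>0 .$$

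The derivatives of $L$ in $\alpha_j$ and $\mu_j$ are $-D(\mu_j)$ and $-\alpha_jD'(\mu_j)$. If there are $n_0$ interior atoms and $n_1$ endpoint atoms, stationarity gives $D$ at least $2n_0+n_1$ zeros, counted with multiplicity.

The measure $G-G_n$ has at most $2n_0+n_1$ sign changes. Two applications of Fact B.5 show that $D$ has no further zeros. Thus the interior zeros are exactly double, any endpoint zeros are simple, and $D\ge0$ on $\Omega$. Moving an endpoint atom inward would then decrease $L$, so $n_1=0$. By (2), for location velocities $v_j$,

$$H=B-2\sum_js_jv_j^2,\qquad s_j=\tfrac12\alpha_jD''(\mu_j)>0.\tag{23}$$

*Step 3: division by a zero.* For $b\in\Omega$ and $T\in L^2(f)$, define

$$V_bT(x)=\frac1{\phi(x-b)}\int_x^\infty T(t)\phi(t-b)\,dt\qquad(x\ge0).$$

For $x<0$, replace $\int_x^\infty$ by $-\int_{-\infty}^x$. If $KT(b)=0$, the two formulas agree, and integration by parts gives

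$$KV_bT(\mu)=KT(\mu)/(\mu-b).$$

Conjugate $V_b$ by $\sqrt f$ to obtain an operator on $L^2(\mathbb R)$. Since $|(\log f)'(x)+x|\le a$, its kernel on $0\le x\le t$ is at most $\exp\{-\frac12\int_x^t(u-3a)du\}$. The part with $x>A>3a$ has norm at most $2/(A-3a)$, by Young's inequality. The part with $x\le A$ is Hilbert–Schmidt and continuous in $b$. The negative half-line is treated symmetrically. Hence $(V_b)$ is a norm-continuous family of compact operators on $L^2(f)$.

Let $\delta_n$ be the supremum of $\|V_bT\|_{L^2(f)}$ over $b\in\Omega$ and unit vectors $T$ for which $KT$ has at least $n$ zeros in $\Omega$, counted with multiplicity. We claim that $\delta_n\to0$.

Take such vectors $T_n$, and any weak subsequential limit $T$. Along the subsequence, the entire functions $KT_n$ converge locally uniformly to $KT$. Hurwitz's theorem forces $KT=0$, and so $T=0$. Thus $T_n$ tends weakly to zero, and compactness proves the claim.

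The functions $D$ and $D/(\mu-\mu_j)$ each have at least $n$ zeros. Moreover $|\int KT\,d(G-G_n)|\le\|T\|_{L^2(f)}\|\rho\|$, and (20) shows that $\|T_0\|_{L^2(f)}$ and $\|\rho\|$ are both asymptotic to $e$. Therefore

$$\left|\int\frac{D\,dG}{\mu-\mu_j}\right|\le2\delta_ne^2,\qquad\left|\int\frac{D\,dG}{(\mu-\mu_i)(\mu-\mu_j)}-s_j1_{i=j}\right|\le2\delta_n^2e^2.\tag{24}$$

*Step 4: the trace.* Put $S=\sum1/s_j$ and $F(\mu)=\sum_js_j^{-1}(\mu-\mu_j)^{-1}$. By (24),

$$\int\mu FD\,dG\ge e^2S(1-2a\delta_n),\qquad\int F^2D\,dG\le S+2\delta_n^2e^2S^2 .$$

Also $\int\mu^2D\,dG\le a^2e^2$. Cauchy–Schwarz for the positive measure $D\,dG$ now gives

$$e^2S\left((1-2a\delta_n)^2-2a^2\delta_n^2\right)\le a^2 .$$

Thus $e^2S=O(1)$.

Let $h$ be tangent, with velocities $v_j$. The function $D/(\mu-\mu_j)$ vanishes at every atom, and its derivative vanishes at every atom except $\mu_j$. Hence $\int h\,V_{\mu_j}T_0=s_jv_j$. By (20), it follows that $s_j^2v_j^2\le2\delta_n^2e^2B(h)$.

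The form $B$ is nonsingular, since the functions $e^{\mu_jx}$ and $xe^{\mu_jx}$ are linearly independent. Summing the traces of the rank-one forms in (23) gives

$$0\le\mathrm{Tr}\big(B^{-1}(B-H)\big)\le4\delta_n^2e^2S\longrightarrow0 .$$

As $B-H$ is positive semidefinite, $H$ is eventually positive definite, all $\gamma_k\ge1$, and $\sum(\gamma_k^2-1)\to0$. The enlarged model has $2n$ parameters, so (20) and Lemma 3.2 complete the proof. $\square$

## B Technical Facts

We collect here the standard results used above.

**Fact B.1** (Bessel kernels [1]) The Matérn density is positive, radially decreasing, $C^2$, and smooth away from zero. It satisfies $\phi(x)\asymp(1+|x|)^{(s-d-1)/2}e^{-|x|}$. For $|x|\ge1$, each derivative is $O(\phi(x))$. For $|x|\le1$, derivatives of order $j>s-d$ are $O(|x|^{s-d-j})$, and third derivatives are $O(1/|x|)$. Differentiating in $\sigma$ consequently gives $|\partial^\beta(\phi_\sigma-\phi)|\lesssim\sigma-1$ for $|\beta|\le2$ and $1\le\sigma\le\bar\sigma$. When $\sigma\le3/2$, the bound improves to $(\sigma-1)e^{-3|x|/5}$.

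**Fact B.2** (Sobolev estimates) Let $s>d/2$. On a cube $C$ of side $b$, a function $T$ is uniformly within $O(b^{s-d/2}|T|_{s,C})$ of a polynomial of degree less than $s$ ([6] and Sobolev embedding). Here $|T|_{s,C}$ is the Sobolev–Slobodeckij seminorm, and $\sum_C|T|_{s,C}^2\lesssim\|T\|_s^2$ for disjoint cubes. For the lattice translates $\zeta_Q$ of a fixed function in $C_c^\infty$, and any real $t$, one has $\sum_Q\|\zeta_Q\omega\|_t^2\lesssim\|\omega\|_t^2$ [22, §2.4.7].

**Fact B.3** (Pseudodifferential calculus [19, Chapter VI]) An operator with symbol in $S^m_{1,0}$ maps the Sobolev space of order $t$ boundedly to that of order $t-m$. Orders add under composition. The commutator of scalar operators of orders $m,m'$ has order $m+m'-1$. These statements hold uniformly over bounded sets of symbols.

**Fact B.4** (Turán–Nazarov inequality [17]) Let $p(x)=\sum_{j=1}^mc_je^{\lambda_jx}$, with real $|\lambda_j|\le a$. If $E$ is a subset of positive measure of an interval $J$, then

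$$\sup_J|p|\le e^{a|J|}(C|J|/|E|)^{m-1}\sup_E|p|,$$

with $C$ absolute. By passage to the limit, a term $(c+c'x)e^{\lambda x}$ is allowed and counts twice.

**Fact B.5** (Variation diminution [10]) Let a nonzero signed measure on $\mathbb R$ have at most exponential growth and at most $k$ sign changes. Then its convolution with the Gaussian density has at most $k$ real zeros, counted with multiplicity.
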